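# Superpolynomial Approximation by Ridge Functions on Slightly Bent Balls

Claude

*Autonomous unpublished manuscript*

By a theorem of Maiorov, the $L_2$ distance from the Sobolev class $W_2^{r,d}$ on a $d$-dimensional ball, $d\ge2$, to the sums of $n$ ridge functions has order $n^{-r/(d-1)}$. We show that a suitable, arbitrarily small analytic bending of the ball in $\mathbf R^{d+2}$ reduces this distance to at most $\exp(-n^{1/(d-1)}/\log^5n)$ for all large $n$. Stretched exponential bounds in the uniform norm are proved for Hölder classes on suitable analytic graphs in $\mathbf R^{5d+2}$ and suitable $C^\infty$ surfaces in $\mathbf R^3$. On every analytic graph, Maiorov's lower bound persists if the ridge functions are bounded by $\exp(n^{1/(d-1)})$ and their directions stay away from the normal space at the center.

## 1. INTRODUCTION

The subject of this paper is approximation by ridge functions on a curved manifold of dimension $d\ge2$. Let $B^d$ be the closed unit ball of $\mathbf R^d$, and let $w:B^d\to\mathbf R^k$ be continuous. We identify functions on the graph of $w$ with functions on $B^d$. For smooth $w$ this changes $L_2$ and Sobolev norms only by bounded factors.

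Given a finite set $A\subset\mathbf R^d\times\mathbf R^k$ of nonzero vectors, put
$$M(A;w)=\operatorname{span}\{h(a\cdot x+b\cdot w(x)):(a,b)\in A,\ h\in C(\mathbf R)\}.$$
We call $(a,b)$ a direction and $h$ a profile. The union of these spaces over $\operatorname{card}A\le n$ is denoted by $M_n(w)$. It consists of the restrictions to the graph of all sums of $n$ continuous ridge functions.

For the flat graph, Maiorov [9] proved that
$$\operatorname{dist}(W_2^{r,d},M_n(0),L_2)\asymp n^{-r/(d-1)}.\tag{1}$$
Other norms were treated by Gordon, Maiorov, Meyer and Reisner [3] and by Maiorov [10]. Geuchen, Salanevich, Schavemaker and Voigtlaender [2] closed a gap in [10] and extended the result to ridge functions of several linear forms. None of these lower bounds restricts the size of the profiles.

Rough graphs behave differently. Kolmogorov's superposition theorem [6] gives a continuous $w$ with $M_{2d+1}(w)=C(B^d)$, and Fridman [1] showed that $w$ may be Lipschitz. By the work of Vitushkin and Henkin [15], no finite system of continuously differentiable inner functions represents all continuous functions. One might therefore expect (1), or at least some polynomial lower bound, on every smooth graph. We show that this is false even for entire $w$ arbitrarily close to zero. We know of no earlier example of a smooth graph with a superpolynomial rate.

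Our notation is as follows. As in [9], $W_2^{r,d}$ consists of the functions supported in $B^d$ with $\||\xi|^\rho\hat f\|_2\le1$ for $0\le\rho\le r$. For $0<r\le1$, the class $H^{r,d}$ is defined by $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^r$ on $B^d$. For $X=L_2(B^d)$ or $X=C(B^d)$, set
$$\operatorname{dist}(W,M,X)=\sup_{f\in W}\inf_{g\in M}\|f-g\|_X,\qquad D_n(W,w,X)=\inf_{\operatorname{card}A\le n}\operatorname{dist}(W,M(A;w),X).$$
In $D_n$ the directions do not depend on $f$, so $\operatorname{dist}(W,M_n(w),X)\le D_n(W,w,X)$.

Let $\mathcal E^k$ be the space of entire maps $\mathbf C^d\to\mathbf C^k$ that are real on $\mathbf R^d$, with locally uniform convergence on $\mathbf C^d$. Unless otherwise stated, $c,c_1,c_2,\dots$ are positive constants depending only on $d$ and, where it occurs, on $r$.

THEOREM 1. *Let $d\ge2$. There is a dense set of maps $w\in\mathcal E^2$ such that, for every $r>0$ and all $n\ge n_0(w,r)$,*
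$$D_n(W_2^{r,d},w,L_2)\le\exp\bigl(-n^{1/(d-1)}/\log^5n\bigr).\tag{2}$$
*For all $w$ in a dense $G_\delta$ subset of $\mathcal E^1$ and every $r>0$, inequality (2) holds for infinitely many $n$.*

Thus a Baire generic entire graph of codimension one admits no polynomial lower bound. With more coordinates, the uniform norm can be reached.

THEOREM 2. *Let $d\ge2$. There is a dense set of maps $w\in\mathcal E^{4d+2}$ such that, for every $0<r\le1$ and all $n\ge n_0(w,r)$,*
$$D_n(H^{r,d},w,C)\le\exp\bigl(-n^{1/(4d^2)}\bigr).$$

For infinitely differentiable surfaces, one extra coordinate is enough.

THEOREM 3. *There is a dense set of real functions $w\in C^\infty(B^2)$ such that, for every $0<r\le1$ and all $n\ge n_0(w,r)$,*
$$D_n(H^{r,2},w,C)\le\exp\bigl(-n^{1/3}/\log n\bigr).$$
*This set contains arbitrarily small functions of $x_1$ alone.*

The last theorem describes a part of (1) that survives. For $\delta>0$ and $K\ge1$, let $M_n(w;\delta,K)$ consist of the sums $\sum_{t=1}^nh_t(a_t\cdot x+b_t\cdot w(x))$ with
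$$\sup|h_t|\le e^K,\qquad |a_t+Dw(0)^Tb_t|\ge\delta|(a_t,b_t)|>0.$$

THEOREM 4. *Let $d\ge2$ and $r>0$, and let $w:B^d\to\mathbf R^k$ be continuous and real analytic near $0$. Then*
$$\operatorname{dist}(W_2^{r,d},M_n(w;\delta,K),L_2)\ge c\min\{n^{-r/(d-1)},(nK)^{-r/d}\},$$
*where $c>0$ depends on $w,\delta,r,d$. In particular, the lower bound in (1) holds when $K\le n^{1/(d-1)}$.*

The directions used in Theorems 1–3 tend to $(1,0,\dots,0)$, so they eventually satisfy the condition above with $\delta=1/2$. Theorem 4 then shows that the approximants in Theorem 1 must involve cancellation between doubly exponentially large terms. We do not know whether the exponents in Theorems 1–3 are optimal, or whether (2) can hold for all large $n$ with $w\in\mathcal E^1$.

The argument runs as follows. In Section 2, Riesz products give short ridge sums that reproduce many exponentials outside a small set, on which they may be enormous. Moving a spectrum at the cost of a small exceptional set is an idea from the theory of Menshov representations; see Kozma and Olevskii [7]. In Section 3 we remove the large errors by multiplying by polynomials in a few weights. The uniform version uses random shifts as in Lautemann [8] and the coverings of Kolmogorov [6] and Ostrand [13]. In Section 4 we hide the weights in a perturbation of a polynomial graph and recover them by letting directions coalesce, a device used by Oskolkov [12]. The number of directions needed does not depend on how small the perturbation is.

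Section 5 combines infinitely many such perturbations to prove Theorems 1–3. The alternation between coordinates used there is modeled on Khintchine's singular pairs of real numbers [5]. Theorem 4 is proved in Section 6, and the Appendix collects standard facts.

In Sections 2–5 profiles may be complex. For real functions one takes real parts.

## 2. DECOMPOSITION OF EXPONENTIALS BY RIESZ PRODUCTS

Fix positive integers $R,N$ and a number $\Lambda\ge2$. Let $I_N$ be the set of $\nu\in\mathbf Z^d$ whose coordinates are odd and at most $N$ in modulus, and put $f_\nu(x)=e^{i\nu\cdot x}$. Tori have period $2\pi$ and carry normalized measure.

For odd $\xi$ and $v\in\mathbf T^R$, set
$$\Pi_0^\xi=1,\qquad \Pi_l^\xi(v)=\prod_{m=1}^l(1-\cos\xi v_m).$$
Then
$$1=\Pi_R^\xi+\sum_{l=1}^R\Pi_{l-1}^\xi\cos\xi v_l,\qquad \int(\Pi_l^\xi)^{1/2}dv=\beta^l,\qquad \beta=\frac{2\sqrt2}{\pi}<1.\tag{3}$$

We arrange the directions in a tree. Let $e_1,\dots,e_d$ be the coordinate vectors, and put $\lambda_{s,l}=\Lambda^{sR+l}$ and $V_1=\{e_1\}$. For $s<d$, the set $V_{s+1}$ consists of the children
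$$a'=a\pm e_{s+1}/\lambda_{s,l},\qquad l=1,\dots,R,\tag{4}$$
of the vectors $a\in V_s$. The set $V_d$ has $(2R)^{d-1}$ elements. Each has first coordinate $1$ and lies within $d/\Lambda$ of $e_1$.

Let $\Omega$ be the product of copies of $\mathbf T^R$, one for each nonterminal vertex. Its points are written $v=(v_a)$, and $\dim\Omega\le(2R)^{d-1}$. Define $u:\mathbf R^d\to\Omega$ by
$$u(x)_{a,l}=\lambda_{s,l}\,a\cdot x\qquad(a\in V_s).$$
For $\nu\in I_N$ and $a'$ as in (4), put
$$m_{e_1}=1,\qquad m_{a'}=\tfrac12m_a\Pi_{l-1}^{\nu_{s+1}}(v_a),\qquad E_\nu(v)=\sum_{s<d}\sum_{a\in V_s}m_a(v)\Pi_R^{\nu_{s+1}}(v_a).$$
As a function on $\Omega$, $E_\nu$ does not depend on $\Lambda$.

LEMMA 1. *For every $\nu\in I_N$ and $\omega\in\Omega$ there is a sum $G_{\nu,\omega}(x)=\sum_{a\in V_d}g_a(a\cdot x)$, with continuous profiles bounded by $2^{dR}$, such that*
$$|f_\nu(x)-G_{\nu,\omega}(x)|\le E_\nu(u(x)+\omega)+c(d,R,N)/\Lambda\qquad(x\in B^d).\tag{5}$$

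*Proof.* Write $v=u(x)+\omega$. Set $F_{e_1}=e^{i\nu_1x_1}$. For $a'$ as in (4), with the same sign, set
$$F_{a'}=\tfrac12F_a\,\Pi_{l-1}^{\nu_{s+1}}(v_a)\exp\bigl(\pm i\nu_{s+1}(\lambda_{s,l}\,a'\cdot x+\omega_{a,l})\bigr).$$
The last factor equals $\exp(\pm i\nu_{s+1}v_{a,l})\,e^{i\nu_{s+1}x_{s+1}}$. Hence, by (3),
$$F_ae^{i\nu_{s+1}x_{s+1}}=\sum_{a'}F_{a'}+F_a\Pi_R^{\nu_{s+1}}(v_a)e^{i\nu_{s+1}x_{s+1}},$$
where the sum is over the children of $a$. Since $|F_a|=m_a(v)$, iteration gives
$$\Bigl|f_\nu-\sum_{a\in V_d}F_a\Bigr|\le E_\nu(v).$$

Fix $a\in V_d$. Apart from constants, $F_a$ is a product of at most $dR$ factors bounded by $2$. Each is a function of $b\cdot x$ for some vertex $b$ on the path from $e_1$ to $a$.

If $b\ne a$, let $1/\lambda$ be the length of the step of this path that leaves $b$. Later steps are shorter, so $|a-b|\le d/\lambda$. By the choice of the $\lambda_{s,l}$, the factor has Lipschitz constant at most $N\lambda/\Lambda$ as a function of $b\cdot x$. Replacing $b\cdot x$ by $a\cdot x$ therefore changes it by at most $dN/\Lambda$ on $B^d$. After all these replacements, $F_a$ becomes the required $g_a(a\cdot x)$. ∎

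We now tie the parameters to one integer $j$:
$$R=2^j,\qquad\theta=\theta_j=\beta^{R/8},\qquad N=N_j=\lfloor\theta^{-1/d}\rfloor,\qquad E=\max_{\nu\in I_N}E_\nu.\tag{6}$$
We always assume $j\ge j_0$, where $j_0=j_0(d)$ is sufficiently large.

LEMMA 2. (1) *The set $\{E>\theta^2\}$ has measure at most $c\theta^6$.*

(2) *There are an integer $c_1=c_1(d)$ and points $\omega_1,\dots,\omega_{R^d}\in\Omega$ such that, for every $v\in\Omega$, the inequality $E(v+\omega_t)>2\theta^2$ holds for fewer than $c_1R^{d-1}$ indices $t$.*

*Proof.* Different vertices carry independent variables. By (3) and the subadditivity of the square root,
$$\int_\Omega E_\nu^{1/2}\le\beta^R\sum_{s=1}^{d-1}\Bigl(\frac{\sqrt2}{1-\beta}\Bigr)^{s-1}\le c\theta^8.$$
Since $\operatorname{card}I_N\le2^d/\theta$, Markov's inequality gives the first statement.

Each $E_\nu$ is a trigonometric polynomial of degree at most $N$ in each variable, and it is bounded by $e^{cR}$. By Bernstein's inequality, $E$ has Lipschitz constant at most $e^{cR}$ in the maximum metric. So there is a set of at most $\exp(cR^d)$ points $v'$ such that every $v\in\Omega$ has one with
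$$\sup_\omega|E(v+\omega)-E(v'+\omega)|\le\theta^2.$$

Choose the $\omega_t$ independently and uniformly, and put $q=c_1R^{d-1}$. For a given $v'$, the probability that $E(v'+\omega_t)>\theta^2$ for at least $q$ indices is at most
$$(cR^d\theta^6)^q\le\theta^q=\exp(-c_1R^d|\log\beta|/8).$$
For large $c_1$, the sum of these probabilities over $v'$ is less than one. ∎

## 3. CORRECTION OF THE ERROR BY WEIGHTS

For each $j$, fix $\Lambda$ so large that $d/\Lambda<2^{-j}$ and the last term of (5) is less than $\theta_j^2$. Denote the resulting set $V_d$ by $A_j$, and the sums of Lemma 1 by $G^j_{\nu,\omega}$.

We say that $\omega$ *serves* $x$ at level $j$ if
$$|f_\nu(x)-G^j_{\nu,\omega}(x)|<3\theta_j^2\qquad\text{for all }\nu\in I_{N_j}.$$
This condition is open in $x$. It holds whenever $E(u(x)+\omega)\le2\theta_j^2$.

The next lemma provides one system of weights for an arbitrarily long range of levels. It covers two cases:
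$$(X,k,T_j)=(L_2,\,1,\,j)\qquad\text{or}\qquad(X,k,T_j)=(C,\,2d+1,\,2^{dj}).\tag{7}$$

LEMMA 3. *In either case, for each $J\ge j_0$ there is a polynomial map $\Psi_J:\mathbf R^d\to\mathbf R^k$ with the following property. For $j_0\le j\le J$ and $\nu\in I_{N_j}$, the function $f_\nu$ is at distance less than $10\theta_j^2$ in $X$ from a finite sum of terms*
$$p(\Psi_J(x))\,g(a\cdot x),\tag{8}$$
*where $a\in A_j$, $g$ is continuous, and $p$ is a polynomial of degree at most $T_j$.*

*Proof for $X=L_2$.* By Lemma 2(1) and Fubini's theorem, at level $j$ some $\omega$ serves all points of $B^d$ outside a set $Z_j$ of measure at most $c\theta_j^6$. Write $G^j_\nu$ for the corresponding sums.

Put $\sigma_{j_0-1}=1$. For $j=j_0,\dots,J$ in turn, define
$$p_j(s)=1-\prod_{l=j_0-1}^{j-1}(1-s/\sigma_l).$$
Since $p_j(0)=0$, we can choose $0<\sigma_j<\sigma_{j-1}$ so that
$$|p_j(s)|\max_\nu\|G^j_\nu\|_C\le1\qquad(0\le s\le\sigma_j).$$
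Let $\psi(x)=\sigma_l$, where $l\le J$ is the largest index with $x\in Z_l$. If there is no such index, let $\psi(x)=1$.

Outside $Z_j\cup\dots\cup Z_J$ we have $p_j(\psi)=1$, so $|f_\nu-p_j(\psi)G_\nu^j|<3\theta_j^2$. On this union, whose measure is at most $c\theta_j^6$, the same difference is at most $2$. As $|B^d|<6$ for every $d$,
$$\|f_\nu-p_j(\psi)G_\nu^j\|_2\le3\sqrt6\,\theta_j^2+c\theta_j^3<10\theta_j^2.$$
The function $\psi$ is an almost everywhere limit of polynomials that are uniformly bounded on $B^d$. By dominated convergence, one of them satisfies the same finitely many strict inequalities. We take it as $\Psi_J$.

*Proof for $X=C$.* Index the $2^{dj}$ points of Lemma 2(2) at level $j$ by the words $\gamma$ of length $j$ in the letters $0,\dots,2^d-1$. Write $G_{\nu,\gamma}$ for the corresponding sums.

For a word $\alpha$ of length $J$, let $O_\alpha$ be the set of points that are served by its prefix $\alpha|j$ at every level $j_0\le j\le J$. For a fixed $x$, the proportion of words that fail at level $j$ is less than $c_12^{-j}$. Since $\sum_{j\ge j_0}c_12^{-j}<1$, the relatively open sets $O_\alpha$ cover $B^d$.

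Encode words by the numbers $\sigma(\gamma)=\sum_l\gamma_l\delta_l$, where $\delta_1=1$ and $0<\delta_{l+1}\le2^{-d}\delta_l$. Different words of equal length have different codes, and
$$|\sigma(\alpha)-\sigma(\alpha|j)|\le2^d\delta_{j+1}.$$
Let $p_\gamma$, $|\gamma|=j$, be the fundamental Lagrange polynomials for the codes of length $j$. Their degrees are less than $2^{dj}$, and they depend only on $\delta_1,\dots,\delta_j$. Choosing the $\delta_{j+1}$ successively small enough, we obtain
$$\Bigl\|\sum_{|\gamma|=j}p_\gamma(\sigma(\alpha))G_{\nu,\gamma}-G_{\nu,\alpha|j}\Bigr\|_C<\theta_j^2\tag{9}$$
for all $j,\nu,\alpha$ under consideration.

Apply (A.2) to the cover $\{O_\alpha\}$. This gives families of disjoint cubes $\mathcal Q_0,\dots,\mathcal Q_d$ and a partition of unity $\rho_0,\dots,\rho_d$. For each cube $Q$ select $\alpha(Q)$ with $Q\cap B^d\subset O_{\alpha(Q)}$. Let $\psi_q$ be a continuous function equal to $\sigma(\alpha(Q))$ on each $Q\in\mathcal Q_q$. By (9),
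$$\Bigl\|f_\nu-\sum_{q=0}^d\rho_q\sum_{|\gamma|=j}p_\gamma(\psi_q)G_{\nu,\gamma}\Bigr\|_C<4\theta_j^2.$$
Since $\rho_0=1-\rho_1-\dots-\rho_d$, each $\rho_qp_\gamma(\psi_q)$ is a polynomial of degree at most $2^{dj}$ in
$$(\rho_1,\dots,\rho_d,\psi_0,\dots,\psi_d).$$
A sufficiently close uniform polynomial approximation to this map can be taken as $\Psi_J$. ∎

## 4. RIDGE FUNCTIONS ON A PERTURBED POLYNOMIAL GRAPH

LEMMA 4. *Let $a\in\mathbf R^D$ have first coordinate $1$. Let $F$ be a finite sum of functions $p(z)g(a\cdot z)$, where $g$ is continuous and $p$ is a polynomial of degree at most $m$. Then, as $\tau\to0$, $F$ is a locally uniform limit of sums of ridge functions with the $(m+1)^{D-1}$ directions*
$$a+\tau(0,v),\qquad v\in\{0,\dots,m\}^{D-1}.$$

*Proof.* Write $z=(z_1,z')$ and $s=a\cdot z$. In the variables $(s,z')$, the function $F$ is a sum of terms $(z')^\alpha h(s)$ with $|\alpha|\le m$. If $H^{(|\alpha|)}=h$, then
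$$(z')^\alpha h(s)=\partial_y^\alpha H(s+y\cdot z')\big|_{y=0}.$$
Replace this derivative by the forward difference quotient with step $\tau$. The quotient has the stated directions, and it converges locally uniformly because $h$ is continuous. ∎

Let $U(j,n,X)$ be the set of continuous $w:B^d\to\mathbf R^k$ for which there is a set $A$ of at most $n$ directions, each at distance less than $2^{-j}$ from $(1,0,\dots,0)$, such that
$$\operatorname{dist}(f_\nu,M(A;w),X)<10\theta_j^2\qquad(\nu\in I_{N_j}).$$
Membership is witnessed by finitely many continuous profiles. Hence $U(j,n,X)$ is open in the uniform norm.

Let $W=W_2^{r,d}$ if $X=L_2$, and $W=H^{r,d}$ if $X=C$. By (A.1), (6) and the linearity of $M(A;w)$, every $w\in U(j,n,X)$ satisfies
$$D_n(W,w,X)\le c(N_j^{-r}+N_j^d\theta_j^2)\le c\exp(-c_22^j).\tag{10}$$

In either case of (7), set
$$n_j=(jT_j+1)^{d+k-1}\,2^{(j+1)(d-1)},\qquad U_j=U(j,n_j,X).\tag{11}$$

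PROPOSITION 1. *Let $P:\mathbf R^d\to\mathbf R^k$ be a polynomial map of degree at most $m$, where $j_0\le m\le J$. Then, for every real $\varepsilon\ne0$,*
$$P+\varepsilon\Psi_J\in U_m\cap U_{m+1}\cap\dots\cap U_J.$$

*Proof.* Let $m\le j\le J$. The term (8) is the restriction to the graph $z=P(x)+\varepsilon\Psi_J(x)$ of
$$p\Bigl(\frac{z-P(x)}{\varepsilon}\Bigr)g(a\cdot x).$$
The first factor is a polynomial in $(x,z)$ of degree at most $jT_j$. This bound involves neither $\varepsilon$ nor the degree of $\Psi_J$. Apply Lemma 4 in $\mathbf R^{d+k}$ to each of the $2^{(j+1)(d-1)}$ vectors $(a,0)$, $a\in A_j$. One sufficiently small $\tau$ works for all $\nu\in I_{N_j}$. ∎

## 5. PROOFS OF THEOREMS 1–3

*Proof of Theorems 1 and 2.* Consider either case of (7). The space $\mathcal E^k$ has a complete metric, and polynomial maps are dense in it.

Given two nonempty open subsets of $\mathcal E^k$, choose closed balls $\mathcal B_0,\mathcal B_1$ in them, centered at polynomial maps $P_0,P_1$. Choose integers $j_0\le m_0<m_1$ with $m_0\ge\deg P_0$ and $m_1\ge\deg P_1$. For $t=0,1,2,\dots$, put
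$$P_{t+2}=P_t+\varepsilon_t\Psi_{m_{t+1}},$$
with $\varepsilon_t>0$ so small that $P_{t+2}$ lies in the interior of $\mathcal B_t$. By Proposition 1 and the openness of the $U_j$, there is a closed ball
$$\mathcal B_{t+2}\subset\mathcal B_t\cap\bigcap_{j=m_t}^{m_{t+1}}U_j$$
with center $P_{t+2}$ and positive radius less than $2^{-t}$. Finally choose $m_{t+2}>m_{t+1}$ with $m_{t+2}\ge\deg P_{t+2}$.

The balls with even indices shrink to a map $w_0\in\mathcal B_0$, and those with odd indices to a map $w_1\in\mathcal B_1$. The intervals $[m_t,m_{t+1}]$ cover all $j\ge m_0$. So, for every such $j$, at least one of $w_0,w_1$ belongs to $U_j$.

Put $w=(w_0,w_1)\in\mathcal E^{2k}$. Padding directions with zeros and using (10), we get
$$D_n(W,w,X)\le c\exp(-c_22^j)\qquad(n\ge n_j,\ j\ge m_0).\tag{12}$$
Given a large $n$, take $j$ with $n_j\le n<n_{j+1}$.

In the first case of (7), $n_j\asymp j^{2d}2^{j(d-1)}$. Hence $2^j\ge cn^{1/(d-1)}/\log^4n$, and (12) implies (2). In the second case, $n_j\asymp j^{3d}2^{j(3d^2+d-1)}$. Hence $2^j/n^{1/(4d^2)}\to\infty$, and (12) gives the estimate of Theorem 2. The maps $w$ so obtained are dense because the initial open sets were arbitrary.

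It remains to treat $\mathcal E^1$. By Proposition 1, each set $\mathcal E^1\cap\bigcup_{j\ge m}U_j$ is open and dense. By Baire's theorem, the intersection of these sets over $m$ is a dense $G_\delta$. Each of its elements lies in infinitely many $U_j$, and so satisfies (2) for infinitely many $n=n_j$. ∎

*Proof of Theorem 3.* Now $d=2$ and $k=1$. With the parameters (6), put
$$T=c_1R,\qquad n_j'=2(R+1)\bigl((2j+1)T+1\bigr)^2\asymp j^28^j.$$
We use the following substitute for Proposition 1.

PROPOSITION 2. *Let $j\ge j_0$, let $P$ be a real polynomial on $\mathbf R^2$ of degree at most $j$, and let $S\in C^\infty(\mathbf R)$ be real. There are real functions $s\in C^\infty(\mathbf R)$ of arbitrarily small $C^j$ norm such that*
$$P(x)+S(x_1)+s(x_1)\in U(j,n_j',C).$$

*Proof.* We let $\Lambda\to\infty$. The constants in $O(\cdot)$ may depend on $j$ and $S$, but not on $\Lambda$.

For $d=2$ we have $\Omega=\mathbf T^R$ and $E_\nu=\Pi_R^{\nu_2}$. Let $\omega_1,\dots,\omega_T$ be the first $T$ points of Lemma 2(2). For every $v$, at least one of them satisfies $E(v+\omega_t)\le2\theta^2$.

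Put $\mu=\Lambda^{R+1}$ and $v(x_1)=(\mu\Lambda^lx_1)_{l=1}^R$. Apply Lemma 1 with $R+1$ in place of $R$ and with the phases $(\omega_t,0)$. We obtain sums
$$G_{\nu,t}=\sum_ag_{\nu,t,a}(a\cdot x)$$
over a common set of $2(R+1)$ directions with $|a-e_1|\le1/\mu$. Their profiles are $O(1)$, and
$$|f_\nu-G_{\nu,t}|\le\Pi_R^{\nu_2}(v(x_1)+\omega_t)\,(1-\cos\nu_2\mu^2x_1)+O(1/\Lambda).\tag{13}$$

The main term vanishes for all $\nu$ and $t$ when $x_1\in2\pi\mu^{-2}\mathbf Z$. We shall switch from one $t$ to another only near these points. On an interval $I$ between two consecutive such points, each coordinate of $v(x_1)$ varies by at most $2\pi/\Lambda$. For large $\Lambda$ there is thus an index $t(I)$ with
$$E(v(x_1)+\omega_{t(I)})\le3\theta^2\qquad(x_1\in I).$$

Let $p_1,\dots,p_T$ be the fundamental Lagrange polynomials for the nodes $1,\dots,T$, and let $\kappa=\max_{[0,T]}\sum_t|p_t|$. Choose a smooth $2\pi$-periodic function $\chi:\mathbf R\to[0,1]$, independent of $\Lambda$, that vanishes near $0$ and equals $1$ at every $y$ with
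$$\max_{\nu\in I_N}(1-\cos\nu_2y)\ge\theta^2/(2^R\kappa).$$
Define $\psi(x_1)=t(I)\chi(\mu^2x_1)$ for $x_1\in I$. Then $\psi$ is smooth, $0\le\psi\le T$, and $\|\psi\|_{C^j}=O(\mu^{2j})$. Moreover,
$$\Bigl\|f_\nu-\sum_tp_t(\psi)G_{\nu,t}\Bigr\|_C\le6\theta^2+O(1/\Lambda).\tag{14}$$
Indeed, where $\chi=1$ the sum equals $G_{\nu,t(I)}$, and (13) applies. Elsewhere the main term of (13) is at most $\theta^2/\kappa$ for every $t$, and we use $\sum_tp_t=1$.

Take $s=\mu^{-2j-1}\psi$, so that $\|s\|_{C^j}=O(1/\mu)$. For each direction $a$, put
$$Y_a(x,z)=\mu^{2j+1}\Bigl(z-P(x)-\sum_{l=0}^{2j+1}\frac{S^{(l)}(a\cdot x)}{l!}(x_1-a\cdot x)^l\Bigr).$$
Since $|x_1-a\cdot x|\le1/\mu$, Taylor's formula gives $Y_a=\psi(x_1)+O(1/\mu)$ on the graph $z=P+S+s$. By (14), for large $\Lambda$ the function
$$\sum_{a,t}p_t(Y_a(x,z))\,g_{\nu,t,a}(a\cdot x)$$
differs from $f_\nu$ on this graph by less than $7\theta^2$. Each term is a polynomial in $(x,z)$ of degree at most $(2j+1)T$, with coefficients that are continuous functions of $a\cdot x$. Lemma 4 with $D=3$ finishes the proof. ∎

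*Proof of Theorem 3 (continued).* Start with any polynomial $P$ and a large $m\ge\max(j_0,\deg P)$. Apply Proposition 2 for $j=m,m+1,\dots$, taking $S=s_m+\dots+s_{j-1}$ and calling the new function $s_j$.

Choose each $s_j$ so small in $C^j$ that
$$w(x)=P(x)+\sum_{j\ge m}s_j(x_1)$$
converges in $C^\infty$, lies in a prescribed neighborhood of $P$, and remains in every open set $U(j,n_j',C)$ already reached. If $n_j'\le n<n_{j+1}'$, then $2^j\ge c(n/\log^2n)^{1/3}$, and (10) gives the required estimate. Polynomials are dense in $C^\infty(B^2)$, and $P=0$ gives functions of $x_1$ alone. ∎

## 6. PROOF OF THEOREM 4

In this section constants may also depend on $w$ and $\delta$. We may assume that $w(0)=0$ and that all directions are unit vectors.

Let $\varphi=a\cdot x+b\cdot w$ correspond to an admissible direction. Then $|\partial_s\varphi(0)|\ge\delta/\sqrt d$ for some $s$. By Cauchy's estimates there are a cube $Q=[-2\rho,2\rho]^d\subset B^d$ and a constant $M$, both independent of the direction, such that on $Q$
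$$|\varphi|\le1,\qquad|\partial_s^l(1/\partial_s\varphi)|\le M^{l+1}l!\quad(l\ge0).\tag{15}$$

Let $N$ be a positive integer, put $L=N+\lceil K\rceil$, and take the cutoff $\chi$ from (A.3). Let $\mathcal F$ be the space of products $\chi p$, where $p$ is a real $2\rho$-periodic trigonometric polynomial of degree at most $N$ in each variable. Its dimension is $(2N+1)^d$.

Suppose $f=\chi p$ and $\|f\|_2=1$. Since $\chi=1$ on a period cell, $p$ has $L_2$ norm at most $1$ on that cell, and $\|p\|_\infty\le cN^{d/2}$. Bernstein's inequality and Leibniz's rule give
$$cN^{-r}f\in W_2^{r,d},\qquad|\partial_s^lf|\le c^L(cL)^l\quad(l\le L).\tag{16}$$
For noninteger $r$, the first assertion follows by interpolation.

Integrate by parts $L$ times in $x_s$, and use (15), (16) and (A.4). This gives
$$\Bigl|\int fe^{i\tau\varphi}dx\Bigr|\le(cL/|\tau|)^L\qquad(\tau\ne0).$$
Since $L\ge2$, the sum of these bounds over integers $|\tau|>c_3L$ is at most $e^{-3L}$ when $c_3$ is large.

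Now let $|h|\le e^K$, and let $\tilde h$ be the Fourier sum of order $\lfloor c_3L\rfloor$ of $h|_{[-\pi,\pi]}$. The Fourier coefficients are bounded by $e^K$, and the Fejér means converge to $h$ uniformly on $[-1,1]$. Hence
$$|\langle h(\varphi)-\tilde h(\varphi),f\rangle|\le e^{-2L}\qquad(f\in\mathcal F,\ \|f\|_2=1).$$
The Lipschitz constant of $\tilde h$ is at most $cL^2e^L$. We may therefore move $(a,b)$ to a point of a fixed $e^{-c_4L}$-net of the unit sphere, changing $\tilde h(\varphi)$ by at most $e^{-2L}$ in $L_2(Q)$. The net can be chosen with at most $e^{cL}$ points.

It follows that there are at most $\exp(c_5nL)$ subspaces of $\mathcal F$, each of dimension at most $c_5nL$, with this property: the orthogonal projection onto $\mathcal F$ of any element of $M_n(w;\delta,K)$ lies within $2ne^{-2L}$ of one of them.

Take
$$N=\bigl\lceil c_6\max\{n^{1/(d-1)},(nK)^{1/d}\}\bigr\rceil$$
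with $c_6$ large. Then $nL\le3N^d/c_6$ and $2ne^{-2L}\le1/4$. By (A.5) and a union bound, some unit vector $f\in\mathcal F$ is at distance at least $1/2$ from all these subspaces. Thus
$$\operatorname{dist}(f,M_n(w;\delta,K),L_2)\ge1/4.$$
By (16), the distance of the class is at least $cN^{-r}$, as claimed. ∎

## APPENDIX

The following standard facts were used above.

*Approximation and Coverings*

(A.1) Let $(W,X)$ be $(W_2^{r,d},L_2)$ or $(H^{r,d},C)$. Every $f\in W$ is within $cN^{-r}$ in $X$ of a sum $\sum_{\nu\in I_N}b_\nu f_\nu$ with $|b_\nu|\le c$.

To see this, extend $f$ with compact support in $(-\pi/2,\pi/2)^d$. Then apply Jackson's theorem [14] to the $\pi$-periodic continuation of $fe^{-i(x_1+\dots+x_d)}$.

(A.2) Given an open cover of $B^d$, there are finite families $\mathcal Q_0,\dots,\mathcal Q_d$, each consisting of pairwise disjoint closed cubes $Q$, such that every $Q\cap B^d$ lies in a member of the cover. There is also a continuous nonnegative partition of unity $\rho_0,\dots,\rho_d$ on $B^d$ with $\rho_q=0$ outside the cubes of $\mathcal Q_q$.

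Indeed, take a grid of small mesh $\eta$ and shift it by $q\eta(1,\dots,1)/(d+1)$, $q=0,\dots,d$. A point lies on the walls of at most $d$ of these grids. After the cells are shrunk slightly, their interiors therefore still cover $B^d$.

*Cutoff Functions and Repeated Differentiation*

(A.3) For each positive integer $L$ there is a smooth function $\chi$, supported in $(-2\rho,2\rho)^d$ and equal to $1$ on $[-\rho,\rho]^d$, such that $|\partial_s^l\chi|\le(cL/\rho)^l$ for $l\le L$. Each fixed derivative of $\chi$ is also bounded independently of $L$ (compare [4, Section 1.4]).

In one variable, convolve the indicator of $[-3\rho/2,3\rho/2]$ with $L$ uniform densities on centered intervals of length $\rho/(4L)$, and with a fixed smooth density supported in $[-\rho/8,\rho/8]$. In $d$ variables take the product.

(A.4) Suppose that, at a given point, $|g^{(l)}|\le M^{l+1}l!$ and $|f^{(l)}|\le(ML)^l$ for $0\le l\le L$. If $\mathcal Df=(gf)'$, then $|\mathcal D^Lf|\le(3M^2L)^L$ at that point.

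The expression $\mathcal D^Lf$ is a polynomial with nonnegative coefficients in these derivatives. It is therefore bounded by its value at $y=0$ for $g=M/(1-My)$ and $f=(1-My)^{-L}$. That value is $M^{2L}(L+1)(L+3)\cdots(3L-1)$.

*Concentration on the Sphere*

(A.5) For large $m$, a uniformly distributed unit vector of $\mathbf R^m$ lies within $1/2$ of a given subspace of dimension at most $m/2$ with probability at most $e^{-cm}$, where $c$ is absolute (see [11]).
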